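# Probability-Based Estimation from Simulation Logs at Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic simulator can log the probability of each step it takes. We show that $n$ independent logged runs can be reweighted afterwards so that frequently used transitions almost stop contributing to the error. The estimator is exactly unbiased. Up to a factor $1+\varepsilon$, its variance is at most the Monte Carlo variance with each transition's share multiplied by $\exp(-cng)$, where $g$ is the probability that a run uses that transition. The constant $c$ depends only on $\varepsilon$, not on the horizon, the number of states or any mixing property. No trajectory needs to occur twice.

We also prove a lower bound for all estimators. Under a Dirichlet prior centred at any simulator whose step probabilities are at least $\delta$, our estimator with $O(n/\delta^2)$ runs is as accurate as the best estimator with $n$ runs, up to an additive $2^{-n}$.

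## 1 Problem statement

A simulator moves through finite disjoint state sets $S_0=\{s_0\},S_1,\dots,S_T$. From a state $e^-\in S_t$ it takes the *transition* $e=(e^-,e^+)$ to $e^+\in S_{t+1}$ with probability $P(e)>0$, regardless of earlier steps. Unreachable states are discarded. We call the distribution $P_s$ of the transition out of $s$ the *row* at $s$. The target is the probability $\pi$ that a run ends in a given set $A\subseteq S_T$.

We receive $n$ independent runs, together with the number $P(e)$ for every step taken. We cannot steer or restart the simulator, and we are told nothing about transitions that were not taken.

Heitzig [1] asked for the best estimator when each sampled trajectory $\omega$ comes with its probability $p(\omega)$. He proposed

$$\hat\pi_1=\sum_\omega \frac{p(\omega)}{1-(1-p(\omega))^n},$$

summed over the distinct observed trajectories in the event. Its variance decays exponentially, but at a rate set by the probabilities of whole trajectories, which are typically exponentially small in $T$. The simulators that motivate his question obtain $p(\omega)$ as a product of step probabilities, so they already produce the logs assumed here.

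*How much of the Monte Carlo error can these logs remove, even if no trajectory is ever seen twice?*

### Use case: long simulations

The Markov form is no restriction. Any process with finitely many trajectories fits it if the state is the whole history, as with a language model that reports token probabilities. A smaller state lets different runs meet again. The formal model of [1] is the case $T=1$.

**Toy example.** In the example of [1], an infection enters node $0$ of a chain $0,\dots,L$ with probability $p_1$. In each of $T$ further steps it advances one node with probability $p_2\in(0,1)$. The event is that it reaches node $L$. The state is the time and the position of the front.

Every trajectory in the event has $p(\omega)\le p_2^L$, and its weight in $\hat\pi_1$ lies between $1/n$ and $1/n+p(\omega)$. With probability at least $1-n^2p_2^L$ none of them repeats, and then $\hat\pi_1$ is within $np_2^L$ of the relative frequency. So the two practically coincide until $n$ is exponentially large in $L$. Our estimator will have variance $O(\sqrt T/n^2)$.

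## 2 Benchmark: the Monte Carlo variance, transition by transition

Let $g(s)$ be the probability that a run visits $s$, and $g(e)=g(e^-)P(e)$ the probability that it uses $e$. Let $h(s)$ be the probability of ending in $A$ from $s$, and put $\Delta(e)=h(e^+)-h(e^-)$. Along a run, $h$ is a martingale. Hence the relative frequency has variance

$$\frac{\pi(1-\pi)}n=\frac1n\sum_e g(e)\Delta(e)^2. \tag{1}$$

Our main result damps every term of this sum at its own rate.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are a constant $c>0$ and an estimator $\hat\pi\in[0,1]$ such that, for every simulator, every $A$ and every $n\ge1$,*

$$\mathbb E\hat\pi=\pi,\qquad \operatorname{Var}\hat\pi\le\frac{1+\varepsilon}{n}\sum_e g(e)\Delta(e)^2\exp\bigl(-cn\,g(e)\bigr). \tag{2}$$

*The estimator is a weighted average of the $n$ observed outcomes. The weights do not depend on $A$ and lie in $[0,(1+\varepsilon)/n]$. Once the runs are grouped by state, computing them takes $O(nT)$ arithmetic operations.*

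The estimator knows neither $g$ nor $h$. Since $x\exp(-cnx)\le 1/(cn)$, it also satisfies

$$\operatorname{Var}\hat\pi\le\frac{2}{cn^2}\sum_e\Delta(e)^2. \tag{3}$$

Sections 3 and 4 prove Theorem 1. Section 5 proves the lower bound, Theorem 2.

**Other benchmarks.** Samples that reveal their probabilities were studied by Onak and Sun [2]. For a single step, replacing counts by conditional expectations is classical in survey sampling [3], and Braams [4] develops it for revealed probabilities.

The closest work on several steps is by Hanna, Niekum and Stone [5] and Pavse et al. [6]. They correct logged runs by the ratio of true to empirical step probabilities. This correction is in general biased when some transitions are missed. Pooling the weights of runs that meet in a state is the idea of marginalized importance sampling [7]. We use modified forms of both ideas.

Faster than Monte Carlo rates are known when the user controls the simulation, either by treating likely states exactly [8, 9, 10] or by balancing the random choices [11, 12]. For example, Weare and Webber [10] bound the variance by the tail of the solution vector, with access to whole matrix columns and, in their main theorem, a strict contraction. To our knowledge, no earlier result gives an unbiased estimator with a horizon-free bound like (2) from independent runs.

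## 3 Idea 1: smooth the counts of a single step

Fix $\varepsilon\in(0,1]$ and put

$$\eta=\frac{\ln(1+\varepsilon)}{32}<\frac1{10},\qquad \gamma(\mu)=\min\Bigl\{1,\ \frac{12}{\eta}\exp\Bigl(-\frac{\eta^2\mu}{6}\Bigr)\Bigr\}.$$

Suppose $N$ runs sit in one state and choose transitions independently with probabilities $p_e$. Let $X_e$ be the counts. We construct smoothed counts $Y_e$ with the same means and the same total. If $N=1$, put $Y=X$.

Otherwise split the runs, by their indices, into halves $j=1,2$ of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Let $X_e^j$ be the counts in half $j$. Write $\mu_e^j=N_jp_e$ and $I_e^j=[(1-\eta)\mu_e^j,(1+\eta)\mu_e^j]$. Call $e$ *frequent* in half $j$ if $\gamma(\mu_e^j)<1$, and put

$$Z_e^j=\begin{cases}\mathbb E[X_e^j\mid X_e^j\in I_e^j]&\text{if $e$ is frequent and }X_e^j\in I_e^j,\\ X_e^j&\text{otherwise.}\end{cases}$$

Since $0\notin I_e^j$, this requires $p_e$ only for transitions that were taken. When the truncated binomial mean is needed, it costs $O(X_e^j)$ operations.

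Smoothing changes the total of each half by $D_j=\sum_eZ_e^j-N_j$. We let the other half compensate:

$$a_j=1-\frac{D_{3-j}}{N_j+D_j},\qquad Y_e=a_1Z_e^1+a_2Z_e^2 .$$

**Lemma 1.** *Let $\varphi$ satisfy $\sum_ep_e\varphi_e=0$, and write $Y\cdot\varphi=\sum_eY_e\varphi_e$. Then:*

1. *$\sum_eY_e=N$, $\ \mathbb EY_e=Np_e$, and $0\le Y_e\le(1+3\eta)(1+6\eta)X_e$.*
2. *$\mathbb E(Y\cdot\varphi)^2\le(1+\eta)(1+9\eta)^2N\sum_ep_e\varphi_e^2\,\gamma(Np_e/3)$.*
3. *If all $|\varphi_e|\le1/8$, then $\mathbb E\exp(Y\cdot\varphi)\le\exp(32N\sum_ep_e\varphi_e^2)$.*

*The raw counts $X$ satisfy the same statements with $\gamma$ replaced by $1$.*

*Proof.* For raw counts, 1 and 2 are immediate, and 3 follows from $\exp(y)\le1+y+y^2$ for $|y|\le1$. This covers $N=1$, since $\gamma=1$ on $[0,1]$. Let $N\ge2$, so that $N_j\ge N/3$ and $N_{3-j}\le2N_j$.

Each $Z_e^j$ is both a conditional expectation of $X_e^j$ and a nondecreasing function of it. We also use that multinomial counts are negatively associated [13]. In particular, if the nonnegative functions $f_e$ are all nondecreasing or all nonincreasing, then

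$$\mathbb E\prod_ef_e(X_e^j)\le\prod_e\mathbb Ef_e(X_e^j). \tag{4}$$

*Statement 1.* With $\kappa=2\eta/(1-\eta)\le3\eta$ we have $|Z_e^j-X_e^j|\le\kappa X_e^j$. Hence $|D_j|\le\kappa N_j$ and

$$|a_j-1|\le\frac{2\kappa}{1-\kappa}\le6\eta .$$

This gives the bounds on $Y_e$. The total is $\sum_j(N_j+D_j-D_{3-j})=N$. Since $D_{3-j}$ has mean zero and is independent of half $j$, we get $\mathbb E[a_jZ_e^j]=\mathbb EZ_e^j=N_jp_e$.

*Statement 2.* Consider a frequent transition in one half and drop the indices. Then $\mu\ge1$, and Chernoff's bound gives

$$b:=\Pr(X\notin I)\le2\exp(-\eta^2\mu/3)\le\tfrac12 .$$

Put $d=\mathbb E[(X-\mu)^2\mathbf 1_{X\notin I}]$. Since $\mathbb E(X-\mu)^4\le\mu+3\mu^2\le4\mu^2$, Cauchy–Schwarz gives $d\le2\mu\sqrt b$. Therefore

$$\operatorname{Var}Z=d+\frac{(\mathbb E[(X-\mu)\mathbf 1_{X\notin I}])^2}{1-b}\le\frac d{1-b}\le6\mu\exp(-\eta^2\mu/6)=\frac\eta2\,\mu\gamma(\mu).$$

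Let $U_j=Z^j\cdot\varphi=\sum_e\varphi_e(Z_e^j-\mu_e^j)$. Write $U_j=U'+U''$, where $U''$ collects the frequent transitions. Then $\mathbb EU'^2\le\sum_{\text{not frequent}}\mu_e^j\varphi_e^2$.

By (4), the $Z_e^j$ are pairwise nonpositively correlated. Splitting $U''$ according to the sign of $\varphi_e$ gives

$$\mathbb EU''^2\le2\sum_{\text{frequent}}\varphi_e^2\operatorname{Var}Z_e^j\le\eta\sum_{\text{frequent}}\mu_e^j\varphi_e^2\gamma(\mu_e^j).$$

Using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$ and that $\gamma$ is nonincreasing, we obtain

$$\mathbb EU_j^2\le(1+\eta)N_j\sum_ep_e\varphi_e^2\gamma(Np_e/3).$$

Finally, $Y\cdot\varphi=U_1+U_2+\sum_j(a_j-1)U_j$, where $U_1,U_2$ are independent and centred. Its $L^2$ norm is thus at most $(1+6\sqrt2\,\eta)(\mathbb EU_1^2+\mathbb EU_2^2)^{1/2}$, which proves 2.

*Statement 3.* The function $F(y)=\exp(y)-1-y$ is convex and nonnegative, with $F(0)=0$. Since $0\le a_j/4\le1/2$,

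$$F(Y\cdot\varphi)=F\Bigl(\sum_j\frac{a_j}4\,4U_j\Bigr)\le\frac12\sum_jF(4U_j).$$

The variables $Y\cdot\varphi$, $U_1$ and $U_2$ are centred, so $\mathbb E\exp(Y\cdot\varphi)\le\frac12\sum_j\mathbb E\exp(4U_j)$.

Separate the two signs of $\varphi_e$ by Cauchy–Schwarz, apply (4) to each group, and use Jensen's inequality to pass from $Z$ to $X$. This yields

$$\mathbb E\exp(4U_j)\le\prod_e\Bigl(\mathbb E\exp\bigl(8\varphi_e(X_e^j-\mu_e^j)\bigr)\Bigr)^{1/2}\le\exp\Bigl(\frac12\sum_e\mu_e^jF(8\varphi_e)\Bigr).$$

Since $F(8\varphi_e)\le64\varphi_e^2$, statement 3 follows. ∎

## 4 Idea 2: pool the weights, and smooth only where they are small

Each smoothing step multiplies the weight of a run by a random factor. We must keep these factors from accumulating over arbitrarily many steps. We do so by switching the smoothing off at any state whose runs carry too much weight. The decision uses only the past, so it causes no bias.

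Let $N(s)$ be the number of runs that visit $s$. Start with weight $W(s_0)=1$. For $t=0,\dots,T-1$ and each visited $s\in S_t$, check whether

$$W(s)\le\frac{1+\eta}{1-\eta}\cdot\frac{N(s)}n. \tag{5}$$

If so, let $Y_e$ be the smoothed counts of the transitions out of $s$. If not, let $Y_e$ be the raw counts. Send the weight $w(e)=W(s)Y_e/N(s)$ along $e$, and put $W(s')=\sum_{e^+=s'}w(e)$. Unvisited states have weight zero and send nothing. The estimator is

$$\hat\pi=\sum_{s\in A}W(s).$$

**Bounded weights.** By Lemma 1, the weights on each $S_t$ sum to one. Moreover, always

$$W(s)\le B\,\frac{N(s)}n,\qquad B=\frac{(1+\eta)(1+3\eta)(1+6\eta)}{1-\eta}\le1+\varepsilon\le2. \tag{6}$$

Indeed, $w(e)\le BX_e/n$ follows from Lemma 1 if (5) holds, and from (6) at $e^-$ if it does not. Summing over incoming transitions completes the induction. Giving each run that ends in $s$ the weight $W(s)/N(s)$ proves the claims of Theorem 1 about the weights.

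**Unbiasedness.** Let $\mathcal F_t$ be generated by all runs up to time $t$. For $s\in S_t$, it determines $N(s)$, $W(s)$, the two halves and the outcome of (5). Given $\mathcal F_t$, the next steps of the runs are independent. So Lemma 1 applies conditionally, and independently at different states.

In particular, $\mathbb E[w(e)\mid\mathcal F_t]=W(e^-)P(e)$. By induction $\mathbb EW(s)=g(s)$, and hence $\mathbb E\hat\pi=\pi$.

**How often is the smoothing switched off?** The sure bound (6) implies a much sharper bound in probability, which does not deteriorate with time.

**Lemma 2.** *For every state $s$,*

$$\Pr\bigl(W(s)\ge(1+\eta)g(s)\bigr)\le\exp\bigl(-\eta^2ng(s)/384\bigr).$$

*Proof.* Let $s\in S_\tau$. For $r\in S_t$ with $t\le\tau$, let $G(r)$ be the probability of reaching $s$ from $r$. Put $\beta=\eta/3$, $\lambda=\beta/64$, and

$$\Phi=G-\beta G^2,\qquad \Psi_t=\exp\Bigl(\lambda n\sum_{r\in S_t}W(r)\Phi(r)\Bigr).$$

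We claim that $\Psi_t$ is a supermartingale.

Fix a visited $r\in S_t$ with $t<\tau$, and let $v$ be the variance of $G(e^+)$ under $P_r$. Then $\Phi(e^+)$ has mean $\Phi(r)-\beta v$. Its variance is at most $v$, because $x-\beta x^2$ is $1$-Lipschitz on $[0,1]$. Put

$$\theta=\frac{\lambda nW(r)}{N(r)},\qquad \varphi_e=\theta\bigl(\Phi(e^+)-\Phi(r)+\beta v\bigr).$$

By (6), $|\varphi_e|\le\theta\le2\lambda\le1/8$. The transitions out of $r$ contribute

$$\lambda nW(r)\bigl(\Phi(r)-\beta v\bigr)+Y\cdot\varphi$$

to the exponent of $\Psi_{t+1}$. By statement 3 of Lemma 1,

$$\ln\mathbb E[\exp(Y\cdot\varphi)\mid\mathcal F_t]\le32N(r)\theta^2v\le64\lambda^2nW(r)v=\lambda nW(r)\beta v .$$

The two terms containing $v$ cancel. Multiplying over $r$ proves the claim.

Thus $\mathbb E\exp(\lambda n(1-\beta)W(s))=\mathbb E\Psi_\tau\le\Psi_0\le\exp(\lambda ng(s))$. Now apply Markov's inequality, using $(1-\beta)(1+\eta)-1\ge\eta/2$ and $\lambda=\eta/192$. ∎

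**Variance.** Weight is conserved at each state, so telescoping gives

$$\hat\pi-\pi=\sum_s\ \sum_{e^-=s}w(e)\Delta(e). \tag{7}$$

Since $\sum_{e^-=s}P(e)\Delta(e)=0$, the inner sums are conditionally centred. They are therefore uncorrelated across times, and also within one time by conditional independence.

For $e^-=s$, put $\Gamma_e=\gamma(N(s)P(e)/3)$ if (5) holds and $\Gamma_e=1$ otherwise. Statement 2 of Lemma 1 and (6) give

$$\operatorname{Var}\hat\pi\le\frac{B(1+\eta)(1+9\eta)^2}{n}\sum_eP(e)\Delta(e)^2\,\mathbb E[W(e^-)\Gamma_e]. \tag{8}$$

Fix $e$ and let $s=e^-$. Since $\Gamma_e\le1$, we have $\mathbb E[W(s)\Gamma_e]\le g(s)$. For a second bound, consider the event

$$E=\{W(s)\le(1+\eta)g(s),\ \ N(s)\ge(1-\eta)ng(s)\}.$$

On $E$, condition (5) holds and $\Gamma_e\le(12/\eta)\exp(-\eta^2ng(e)/20)$. Lemma 2 and Chernoff's bound for the binomial variable $N(s)$ give

$$\Pr(E^c)\le2\exp\bigl(-\eta^2ng(s)/384\bigr).$$

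If $ng(s)\ge1$, then (6) implies $\mathbb EW(s)^2\le4(g(s)^2+g(s)/n)\le8g(s)^2$. By Cauchy–Schwarz,

$$\mathbb E[W(s)\mathbf 1_{E^c}]\le4g(s)\exp\bigl(-\eta^2ng(s)/768\bigr).$$

This also holds if $ng(s)<1$, because the right side then exceeds $g(s)$. Since $g(e)\le g(s)$, we conclude that

$$\mathbb E[W(s)\Gamma_e]\le g(s)\min\Bigl\{1,\ \frac{13}\eta\exp\Bigl(-\frac{\eta^2ng(e)}{768}\Bigr)\Bigr\}.$$

Use $\min\{1,y\}\le y^\alpha$ with $\alpha=\ln(1+\eta)/\ln(13/\eta)$. The right side is then at most $(1+\eta)g(s)\exp(-cng(e))$, where $c=\alpha\eta^2/768$. Insert this into (8). The overall factor is

$$B(1+\eta)^2(1+9\eta)^2\le\exp(32\eta)=1+\varepsilon ,$$

which completes the proof of Theorem 1. ∎

**Dependence on the horizon.** The proof takes no union bound over states or times. In a long simulation, the smoothing may well be switched off at many states.

For a consequence, suppose that all $P(e)\ge\delta$ and that $\sum_{e^+=s}P(e)\le1$ for every $s$. The second condition holds for any sequence of doubly stochastic kernels. Then

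$$\delta\sum_{e^-\in S_t}\Delta(e)^2\le\sum_{e^-\in S_t}P(e)h(e^+)^2-\sum_{s\in S_t}h(s)^2\le\sum_{s\in S_{t+1}}h(s)^2-\sum_{s\in S_t}h(s)^2 .$$

This telescopes, much like the potential used for regular branching programs in [14]. By (3),

$$\operatorname{Var}\hat\pi\le\frac{2|A|}{c\,\delta n^2}\qquad\text{for every }T.$$

Here $|A|$ counts final states. The number of trajectories leading to them does not enter.

### 4.1 Generalization to expected rewards

Suppose each transition carries an observed real reward $f(e)$, and we want the expected total reward. Use $\sum_ew(e)f(e)$ with the same weights. Let $h(s)$ be the expected remaining reward and put $\Delta(e)=f(e)+h(e^+)-h(e^-)$. Then (7) holds and $\Delta$ has mean zero under every row. Nothing else about $\Delta$ was used, so this estimator is unbiased and satisfies the variance bound in (2).

## 5 Idea 3: bound all estimators using a random simulator

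No lower bound can hold at a single $P$, since an estimator might output its $\pi$ by design. We therefore randomize around $P$ with the conjugate prior that is worth $M$ runs. Keep the states, the transitions and $A$, and draw independent rows

$$Q_s\sim\operatorname{Dirichlet}\bigl((Mg(e))_{e^-=s}\bigr).$$

Write $g_Q,h_Q,\Delta_Q,\pi_Q$ for the quantities belonging to $Q$. Symbols without a subscript still refer to $P$.

We have $\mathbb EQ=P$. By Lemma 3 below, $g_Q(s)$ differs from $g(s)$ by about the sampling error of $M$ runs, although the rows at rarely visited states fluctuate strongly.

For a function $f$ on states, let $P_sf$ and $\operatorname{Var}_{P_s}f$ be the mean and variance of $f(e^+)$ under $P_s$. Sums of such terms run over nonfinal states. Let

$$R=\inf_{\tilde\pi}\mathbb E(\tilde\pi-\pi_Q)^2 ,$$

where $\tilde\pi$ ranges over all estimators based on $n$ logged runs of $Q$. They may be biased, and they may know $P$, $M$ and $A$.

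**Theorem 2.**

*(a) For every simulator $P$ and every $M\ge n$,*

$$R\ge\frac1{8(M+1)}\sum_eg(e)\Delta(e)^2\bigl(1-g(e^-)\bigr)^n .$$

*(b) There is an absolute constant $C$ with the following property. Suppose all $P(e)\ge\delta$, and let $M=3n/\delta$. Then the estimator $\hat\pi$ with $\varepsilon=1$, applied to $n'\ge Cn/\delta^2$ runs of $Q$, satisfies*

$$\mathbb E(\hat\pi-\pi_Q)^2\le R+2^{-n}.$$

With $M=n$, part (a) has the form of (2), except that the damping depends on $g(e^-)$ instead of $g(e)$. These differ by at most a factor $1/\delta$ in the setting of (b). Part (b) compares the two risks on the same random simulator, so the match does not come from $Q$ being harder than $P$.

**Visit probabilities.** The Dirichlet parameters form a flow, which makes the law of $g_Q$ explicit at every time. This beta–gamma argument is known from random walks in Dirichlet environments [15].

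**Lemma 3.** *If $x$ is a state or a transition, then $g_Q(x)\sim\operatorname{Beta}(Mg(x),M(1-g(x)))$, read as the constant $1$ if $g(x)=1$. Moreover, $\mathbb E\exp(-Mg_Q(x))\le2^{-Mg(x)}$.*

*Proof.* Suppose $(g_Q(s))_{s\in S_t}$ is Dirichlet with parameters $Mg(s)$, which is true for $t=0$. Take independent variables $\xi_e\sim\operatorname{Gamma}(Mg(e),1)$ for the transitions out of $S_t$. Put $\xi_s=\sum_{e^-=s}\xi_e$ and $\xi=\sum_s\xi_s$.

The vectors $(\xi_e/\xi_s)_{e^-=s}$ have the laws of the rows $Q_s$. They are independent of each other and of $(\xi_s)_s$. Hence $(g_Q(e))_e$ has the law of $(\xi_e/\xi)_e$. Summing over transitions with a common endpoint completes the induction.

For the last claim, write $g_Q(x)=\xi_x/\xi$ with $\xi_x\sim\operatorname{Gamma}(Mg(x),1)$. This ratio is independent of $\xi$, so $\mathbb E[\xi_x\mid g_Q(x)]=Mg_Q(x)$. Jensen's inequality gives $\mathbb E\exp(-Mg_Q(x))\le\mathbb E\exp(-\xi_x)=2^{-Mg(x)}$. ∎

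We also need the standard Dirichlet moment formulas. For fixed $f$,

$$\mathbb E(Q_sf-P_sf)^2=\frac{\operatorname{Var}_{P_s}f}{1+Mg(s)},\qquad \mathbb E\operatorname{Var}_{Q_s}f=\frac{Mg(s)}{1+Mg(s)}\operatorname{Var}_{P_s}f. \tag{9}$$

For $s\in S_t$, the number $g_Q(s)$, the row $Q_s$ and the restriction of $h_Q$ to $S_{t+1}$ are independent, because they involve rows from different times.

**What unvisited states hide.** Let $J$ be a set of nonfinal states. Replace $Q_s$ by $P_s$ for all $s\in J$, and write $g_J,h_J,\pi_J$ for the quantities of the resulting simulator. Since $g_Q,h_Q,\pi_Q$ are affine in each row, $g_J,h_J,\pi_J$ are their conditional expectations given the rows outside $J$. Put

$$v(s)=\mathbb E\bigl[g_Q(s)\operatorname{Var}_{Q_s}h_Q\bigr],$$

and let $v_J(s)$ be the same expression for the modified simulator. For $s\in J$, independence gives $v_J(s)=g(s)\,\mathbb E\operatorname{Var}_{P_s}h_J$.

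**Lemma 4.** *If $M\ge n$, then for every $J$,*

$$\sum_{s\in J}(1-g(s))^n\,v_J(s)\le8(M+1)R\qquad\text{and}\qquad\sum_{s\in J}v(s)\le\sum_{s\in J}v_J(s).$$

*Proof.* We may restrict to estimators with values in $[0,1]$. For $s\in J$ define

$$\zeta_s=g_Q(s)\,\mathbf 1_{N(s)=0}\,(Q_sh_J-P_sh_J).$$

For any $n$ runs that avoid $s$, neither their probability nor their logs involve $Q_s$. Integrating over $Q_s$ first therefore shows that $\zeta_s$ is orthogonal to every bounded function of the data and the other rows. This includes $\tilde\pi$. It also includes $\zeta_r$ for every other $r\in J$ at the same or an earlier time. So the $\zeta_s$ are mutually orthogonal.

For $s\in S_t$ we have $\pi_Q=\sum_{r\in S_t}g_Q(r)Q_rh_Q$. Thus $\pi_Q-g_Q(s)(Q_sh_Q-P_sh_Q)$ does not involve $Q_s$, and

$$\mathbb E[\pi_Q\zeta_s]=\mathbb E\bigl[g_Q(s)^2(1-g_Q(s))^n\bigr]\ \mathbb E\bigl[(Q_sh_Q-P_sh_Q)(Q_sh_J-P_sh_J)\bigr].$$

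Averaging over the later rows in $J$ turns $h_Q$ into $h_J$. Hence $\mathbb E[(\pi_Q-\tilde\pi)\zeta_s]=\mathbb E\zeta_s^2$, and Bessel's inequality gives $R\ge\sum_{s\in J}\mathbb E\zeta_s^2$.

Write $g=g(s)$. We may assume $g<1$, since other states contribute nothing to the first sum. By Lemma 3, $\mathbb Eg_Q(s)^2=g(1+Mg)/(M+1)$. Weighting the law of $g_Q(s)$ by its square gives $\operatorname{Beta}(Mg+2,M(1-g))$. Jensen's inequality under this law yields

$$\mathbb E\bigl[g_Q(s)^2(1-g_Q(s))^n\bigr]\ge\frac{g(1+Mg)}{M+1}\Bigl(\frac{M(1-g)}{M+2}\Bigr)^n\ge\frac{g(1+Mg)(1-g)^n}{8(M+1)},$$

because $(1+2/M)^n\le\exp(2)<8$. The first formula in (9) now gives $\mathbb E\zeta_s^2\ge(1-g)^nv_J(s)/(8(M+1))$. This proves the first inequality.

For the second, (1) and concavity give

$$\sum_sv(s)=\mathbb E[\pi_Q(1-\pi_Q)]\le\mathbb E[\pi_J(1-\pi_J)]=\sum_sv_J(s).$$

For $s\notin J$, independence and the convexity of $f\mapsto\operatorname{Var}_{Q_s}f$ give

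$$v(s)=g(s)\,\mathbb E\operatorname{Var}_{Q_s}h_Q\ge g(s)\,\mathbb E\operatorname{Var}_{Q_s}h_J=v_J(s).$$

Subtracting these terms finishes the proof. ∎

*Proof of Theorem 2.* For (a), let $J$ consist of all nonfinal states. Then $h_J=h$ and $v_J(s)=\sum_{e^-=s}g(e)\Delta(e)^2$, so Lemma 4 gives the claim.

For (b), let $c$ be the constant of Theorem 1 for $\varepsilon=1$, and take $C=\max\{4096,3/c\}$. Then $cn'\ge M$. Applying Theorem 1 to each $Q$ gives

$$\mathbb E(\hat\pi-\pi_Q)^2\le\frac2{n'}\sum_su(s),\qquad u(s)=\mathbb E\sum_{e^-=s}g_Q(e)\Delta_Q(e)^2\exp(-Mg_Q(e)).$$

We claim that

$$u(s)\le\frac8\delta\,8^{-ng(s)}\,v(s). \tag{10}$$

If $ng(s)<1$, this follows from $u(s)\le v(s)$. Suppose $ng(s)\ge1$.

The number $|\Delta_Q(e)|$ is at most the range of $h_Q$ over the successors of $s$. Each successor has $P_s$-probability at least $\delta$, so $\Delta_Q(e)^2\le(2/\delta)\operatorname{Var}_{P_s}h_Q$. This upper bound is independent of $g_Q(e)$.

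An increasing and a decreasing function of the same variable are nonpositively correlated. With Lemma 3 and $Mg(e)\ge3ng(s)$, this gives

$$\mathbb E\bigl[g_Q(e)\exp(-Mg_Q(e))\bigr]\le g(e)\,2^{-Mg(e)}\le g(e)\,8^{-ng(s)}.$$

Finally, the second formula in (9) gives $g(s)\,\mathbb E\operatorname{Var}_{P_s}h_Q\le2v(s)$. Summing over $e$ proves (10).

For $k\ge1$, let $J_k$ be the set of nonfinal states with $g(s)\le1/2$ and $ng(s)\le k$. On this set, $(1-g(s))^n\ge4^{-k}$. Lemma 4 therefore gives $\sum_{s\in J_k}v(s)\le8(M+1)4^kR$, and

$$\sum_{g(s)\le1/2}8^{-ng(s)}v(s)\le\sum_{k\ge1}8^{1-k}\sum_{s\in J_k}v(s)\le64(M+1)R .$$

The states with $g(s)>1/2$ add at most $8^{-n/2}/4$, since $\sum_sv(s)\le1/4$. Using $M+1\le4n/\delta$, we arrive at

$$\mathbb E(\hat\pi-\pi_Q)^2\le\frac{4096\,n}{\delta^2n'}\,R+\frac{4\cdot8^{-n/2}}{\delta n'}\le R+2^{-n}.\qquad∎$$

**Scope.** Theorems 1 and 2(a) hold for every simulator. Without a lower bound on the step probabilities they can differ, because of rare transitions out of frequent states, and we do not claim optimality there. The constants are large and have not been optimized. Theorem 2 also leaves room for estimators that exploit known relations between rows, such as time homogeneity.

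## 6 Application: outbreak detection and major outbreaks

**Toy example.** Let $b_r(k)$ be the binomial probability of $k$ successes in $r$ trials with parameter $p_2$. Suppose the front is at $j<L$ and $r+1$ steps remain. The values of $h$ at the two successors differ by $b_r(L-j-1)$. So the two transitions contribute at most $b_r(L-j-1)^2$ to $\sum_e\Delta(e)^2$. The initial introduction contributes at most $1$, and all other transitions have $\Delta=0$.

The standard bound $\max_kb_r(k)=O\bigl((1+rp_2(1-p_2))^{-1/2}\bigr)$ gives

$$\sum_e\Delta(e)^2\le1+\sum_{r=0}^{T-1}\max_kb_r(k)=O\left(\sqrt{\frac{T}{p_2(1-p_2)}}\right).$$

For fixed $p_2$, (3) therefore gives $\operatorname{Var}\hat\pi=O(\sqrt T/n^2)$, uniformly in $L$ and $p_1$.

The outbreak test in [1] compares a simulated non-detection probability with a significance level. By Chebyshev's inequality, $O(T^{1/4}/x)$ runs determine this probability to within $x$ at any fixed confidence. The relative frequency needs order $\pi(1-\pi)/x^2$ runs for the same standard error.

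**General networks.** For the SI process on an arbitrary contact network, let the state consist of the time, the infected set and a flag for a positive test. Let $K_t$ be the number of transitions in the first $t$ steps. Bound their terms in (2) as in (3), and drop the damping for the rest. For every $t$ this gives

$$\operatorname{Var}\hat\pi\le\frac{2K_t}{cn^2}+\frac{1+\varepsilon}n\sum_{s\in S_t}g(s)h(s)\bigl(1-h(s)\bigr).$$

Only the uncertainty left after time $t$ is charged at the Monte Carlo rate. The estimator does not have to choose $t$.

**Major outbreaks.** Consider the jump chain of a well-mixed SIR epidemic with reproduction number $R_0$ and one initial case. Stop it when the epidemic dies out or when a fraction $a$ of the population has been infected, where $R_0(1-a)>1$. Let $A$ be the second outcome, and pad stopped runs with deterministic steps.

Before stopping, the state is determined by the step number $t$ and the number $i$ of infectious individuals. Each step raises $i$ by one with probability at least

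$$p_*=\frac{R_0(1-a)}{1+R_0(1-a)}>\frac12,$$

and otherwise lowers it by one. Put $\rho=(1-p_*)/p_*<1$ and $\vartheta=2\sqrt{p_*(1-p_*)}<1$.

Since $\rho^i$ is a supermartingale, $1-h(t,i)\le\rho^i$. Hence $|\Delta(e)|\le\rho^{i-1}$ for transitions out of $(t,i)$. Moreover, each step before stopping multiplies the conditional mean of $\rho^{(i-1)/2}$ by at most $\vartheta$. The transitions out of $S_t$ therefore satisfy

$$\sum_e\Delta(e)^2\le\frac2{1-\rho^2}\qquad\text{and}\qquad\sum_eg(e)\Delta(e)^2\le\vartheta^t .$$

Theorem 1 now gives, for $n\ge2$,

$$\operatorname{Var}\hat\pi\le\frac2n\sum_{t\ge0}\min\Bigl\{\vartheta^t,\ \frac{2}{(1-\rho^2)\,cn}\Bigr\}=O\Bigl(\frac{\log n}{n^2}\Bigr),$$

uniformly in the size of the population.
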